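\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\race}{\texttt{k-Race}}
\newcommand{\twoprop}{\texttt{2-Prop}}
\newcommand{\mev}{\texttt{MEV}}
\newcommand{\thd}{\mathsf{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Leaders End a Timing Game?\\ An Exact Threshold When MEV Is Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block proposer who publishes late collects more maximal extractable value (\mev), and a protocol cannot tell such a proposer from one with a slow connection. Rasheed, Desai and Gujar counter these \emph{timing games} by letting two proposers compete in each slot. Their equilibrium theorem needs identical networks, and their mechanism needs \mev\ that the protocol can split. We determine exactly when competition works without either assumption.

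We study a single slot. The protocol has unpredictable randomness and truthful reports of block arrival times, cannot observe block values, and may make bounded payments. Latencies are arbitrary. Block values have any scale, are non-decreasing in time, grow in conditional expectation at relative rate at most $\lambda$, and are common to the members of a coalition. Let $\tau_1$ be the attestation deadline. With $k$ proposers, some mechanism makes immediate proposal optimal for every coalition of size at most $s$, and confirms a block whenever all $k$ blocks meet the deadline, if and only if
\[ k\ \ge\ s\,e^{\lambda\tau_1}. \]
Our mechanism, \race, attains the threshold without payments. It simulates a Poisson race that each block enters on arrival and whose rate falls over the slot. For a general family of coalitions, its fractional covering number replaces $k/s$. One inequality then gives the exact worst-case trade-off between delay, missed slots and the largest winning probability of a coalition.
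\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Consensus Protocols and Timing Games.}
In a leader-based blockchain, each slot has a proposer who is supposed to publish a block at time $0$. The block can be confirmed if enough attestors receive it by a deadline $\tau_1$. The deadline is generous so that poorly connected proposers can take part. A well-connected proposer can spend the slack waiting for further fees and \mev~\cite{daian}. This behavior is called a \emph{timing game}~\cite{timeismoney,oz}.

\textbf{Criticality of Resolving Timing Games.}
Late proposals cause missed slots and move revenue to the operators with the best infrastructure~\cite{mitigations}. One remedy is a block reward that falls with time~\cite{responsive}. It works when the reward falls faster than \mev\ grows, so it must be calibrated to the scale of \mev.

Rasheed, Desai and Gujar~\cite{twoprop} suggest competition as another remedy. Their mechanism \twoprop\ appoints two proposers, confirms one timely block at random, and divides its value according to which block each attestor saw first. Their main theorem states that immediate proposal is a Nash equilibrium when both proposers have the same latency distribution, subject to further conditions on the network and the block value. For unequal networks they compute equilibria numerically, and in some of these the faster proposer delays. This leaves the basic question open. \emph{Can competition remove timing games in every network, and how many proposers does it take?}

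\textbf{Challenges.}
There are four obstacles. First, \mev\ can be collected off-chain, where no sharing rule reaches it. The protocol then controls only which block wins, and choosing uniformly does not deter delay~\cite{twoprop,leaderless}. Second, choosing the earliest block also fails, because the fastest proposer can wait until just before the runner-up arrives. Third, proposers may collude. Winning probability that one member gives up by waiting may go to another member, and members can stagger their proposals as opportunities appear. Fourth, a rule that punishes late blocks by discarding them creates the missed slots that it was meant to prevent.

\textbf{Our Approach.}
We propose \race. Attestors record when each block arrives. After the deadline, the protocol simulates a race in which every block starts a Poisson clock at the moment it reached a quorum. The first clock to ring wins. If none rings, a fallback lottery is held among the timely blocks. Clock rates fall over the slot according to an explicit schedule. We prove that under this schedule a waiting proposer costs its \emph{whole coalition} enough winning probability to cancel the growth of its block, whatever the other arrival times are.

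\textbf{Contributions.}
All results concern the single-slot model of Section~\ref{sec:model}. In it, attestors report truthfully, block values are hidden and of unbounded scale, and payments are bounded. Each coalition has one non-decreasing value process, with conditional expected growth rate at most $\lambda$. Put $R=e^{\lambda\tau_1}$.
\begin{enumerate}
\item[(i)] Under \race, immediate proposal is optimal for every coalition of weight at most $1/R$. This holds for all latencies, even if the coalition knows them and times each block adaptively (Theorem~\ref{thm:race}).
\item[(ii)] We characterize what any mechanism can achieve (Theorem~\ref{thm:main}). Let $\rho$ be the fractional covering number of a set of proposers by the possible coalitions. One can remove the gain from delays beyond $d$, confirm a block with probability at least $L$ whenever those proposers are timely, and cap every coalition's winning probability at $\theta$, if and only if
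\[ L\,e^{\lambda(\tau_1-d)}\le\theta\rho . \]
\item[(iii)] In particular, against coalitions of size $s$, exactly $\lceil sR\rceil$ timely proposers are needed for zero delay and certain confirmation (Corollary~\ref{cor:threshold}). Two independent proposers suffice if and only if $\lambda\tau_1\le\ln2$. The lower bound persists with linear valuations and known latency distributions (Theorem~\ref{thm:linear}).
\item[(iv)] Suppose seats are sampled by stake and a block must be confirmed when all are timely. An operator with stake below $1/R$ can be deterred with probability $1-e^{-\Omega(k)}$. For an operator with stake above $1/R$, this probability stays bounded away from $1$ under every mechanism that does not see who owns the seats (Proposition~\ref{prop:stake}).
\end{enumerate}

\textbf{Organization of the paper.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:approach} the mechanism. Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:discussion} treats stake, dishonest attestors and order-only votes. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open questions. Deferred proofs are in the appendices.

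\section{The Model and Preliminaries}
\label{sec:model}

We write $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. For a set $C$ of proposers, $w(C)=\sum_{i\in C}w_i$, $p_C=\sum_{i\in C}p_i$, and $\one_C$ is the indicator vector of $C$.

\subsection{Blockchain}

\paragraph{Slots.}
We use the slot structure of~\cite{twoprop}, with any number of proposers. A slot has length $\tau$, an attestation deadline $\tau_1\in(0,\tau)$, proposers $\PP=\{1,\dots,k\}$, $n$ attestors, and a quorum size $1\le\thd\le n$. Proposer $i$ fixes and releases one block $B_i$ after a delay $\delta_i\in[0,\tau]$. A delay above $\tau_1$ amounts to not proposing. At most one block is confirmed.

\paragraph{Objectives of Proposers.}
A proposer keeps the value of its block if that block is confirmed. Let $V(u)$ be the value of the best block that a proposer, or a coalition, can build at time $u$. Members of a coalition can copy each other's blocks, so they share one $V$. Different coalitions may have different valuations. Fix $\lambda>0$.

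\begin{definition}
A \emph{$\lambda$-bounded valuation} is a positive, non-decreasing, right-continuous, integrable process $(V(u))_{u\in[0,\tau]}$, adapted to a filtration $(\FF_u)$, such that
\begin{equation}\label{eq:growth}
\E[V(u')\mid\FF_u]\le e^{\lambda(u'-u)}V(u)\qquad\text{for all }u\le u'.
\end{equation}
\end{definition}

The scale of $V$ is unrestricted, and $V$ may jump. The linear valuation $V(u)=V_0(1+cu/\tau_1)$ of~\cite{twoprop} is $\lambda$-bounded with $\lambda=c/\tau_1$. Adding a constant block reward preserves~\eqref{eq:growth}.

\subsection{Network Model}

Block $B_i$ reaches attestor $a$ at time $\delta_i+x_{ia}$, where the latencies $x_{ia}\in[0,\infty]$ are arbitrary. Each attestor reports the arrival times of the blocks that it receives by $\tau_1$. Let $\ell_i$ be the $\thd$-th smallest of $x_{i1},\dots,x_{in}$, called the quorum radius in~\cite{geographic}. The \emph{certification time} of $B_i$ is
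\[ t_i=\delta_i+\ell_i . \]
The block is \emph{certified} if $t_i\le\tau_1$. In that case the reports reveal $t_i$, but not how it splits into $\delta_i$ and $\ell_i$.

\subsection{Game Theory}

A \emph{mechanism} is a measurable map from the reports to confirmation probabilities $p_i\ge0$ and expected payments $b_i$. We require $p_\PP\le1$, and $p_i=0$ if $B_i$ is not certified. Payments may have either sign and satisfy $|b_i|\le b$ for some constant $b$. A mechanism may treat proposers asymmetrically.

A \emph{collusion structure} is a family $\CC$ of subsets of $\PP$ that contains all singletons and is closed under taking subsets. For nonempty $M\subseteq\PP$, define
\begin{equation}\label{eq:rho}
\rho(M)=\max\bigl\{w(M):\ w\in\mathbb{R}_{\ge0}^M,\ w(C)\le1\text{ for all }C\in\CC\text{ with }C\subseteq M\bigr\}.
\end{equation}
By linear programming duality, this is the \emph{fractional covering number} of $M$: the least total weight on coalitions that covers every proposer in $M$ at least once. If proposers collude only within disjoint operators, $\rho(M)$ counts the operators that meet $M$. If $\CC$ consists of all sets of size at most $s$, then $\rho(M)=1\vee(|M|/s)$. Indeed, symmetrizing a feasible $w$ shows that equal weights are optimal.

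\subsection{Timing Game}

Fix the latencies and a coalition $C$, and let all other proposers release at time $0$. Any fixed delays of the others can be absorbed into their latencies. A \emph{strategy} of $C$ is a vector $\delta=(\delta_i)_{i\in C}$ of $(\FF_u)$-stopping times. It may depend on all the latencies. Its utility is
\[ U_C(\delta)=\E\Bigl[\sum_{i\in C}\bigl(V(\delta_i)\,p_i+b_i\bigr)\Bigr], \]
where $p_i$ and $b_i$ are evaluated at the resulting reports.

\begin{definition}
Let $d\in[0,\tau_1)$ and $L,\theta\in(0,1]$. A mechanism is
\begin{itemize}
\item \emph{$(\CC,d)$-timing-proof} if, for all $C\in\CC$, all latencies and all $\lambda$-bounded valuations, each strategy of $C$ is matched or beaten by one whose delays are all at most $d$;
\item \emph{$L$-live on $M$} if $p_\PP\ge L$ whenever all blocks of $M$ are certified;
\item \emph{$\theta$-capped} if $p_C\le\theta$ for all $C\in\CC$ and all reports.
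\end{itemize}
\end{definition}

The main case is $d=0$ and $L=\theta=1$. A smaller $\theta$ limits what a coalition can gain from a faster network.

\section{Our Approach}
\label{sec:approach}

\subsection{Proposed Solution \race}

The parameters are a tolerated delay $d\in[0,\tau_1)$, weights $w_i\ge0$, and a tolerated coalition weight $\alpha$ with $0<\alpha\le e^{-\lambda(\tau_1-d)}$. Define
\begin{equation}\label{eq:rate}
\varphi(u)=e^{-\lambda(\tau_1-u)}-\alpha,\qquad g(u)=\frac{\lambda}{\varphi(u)} .
\end{equation}
The rate $g$ is positive and decreasing on $(d,\tau_1]$.

\textbf{Block Proposition and Attestation.}
Each proposer broadcasts one block. Attestors sign every valid block received by $\tau_1$, together with its arrival time. This determines the set $N$ of certified blocks and their times $t_i$.

\textbf{Block Confirmation.}
Once the reports are fixed, the protocol uses fresh public randomness as follows.
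\begin{enumerate}
\item[i.] Each $i\in N$ receives an independent Poisson clock of intensity $w_i\,g(u)$ on the interval $(t_i\vee d,\tau_1]$. If any clock rings, the block whose clock rings first is confirmed.
\item[ii.] Otherwise, block $i\in N$ is confirmed with probability $w_i/Z$, where $Z=1\vee w(N)$. With the remaining probability, the slot is missed.
\end{enumerate}
We call the parameters \emph{regular} if $\varphi(d)>0$ and \emph{critical} if $\varphi(d)=0$. In the critical case, $g$ is not integrable at $d$. If some blocks of positive weight then have $t_i\le d$, we confirm one of them with probability proportional to its weight. Otherwise the two steps apply as written.

The race is only simulated. It uses one random number per block and one for the fallback.

\textbf{Rewards.}
The winner keeps the value of its block. The mechanism makes no payments, and attestor rewards do not depend on the reported times.

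\subsection{Latency Game in \race}

For regular parameters and $u\in[d,\tau_1]$, put
\[
W(u)=\sum_{j\in N:\,t_j\le u}w_j,\qquad
S(u)=\exp\Bigl(-\int_d^u g(z)W(z)\,dz\Bigr),\qquad
F(u)=\int_u^{\tau_1}g(z)S(z)\,dz+\frac{S(\tau_1)}{Z}.
\]
Here $S(u)$ is the probability that no clock has rung by time $u$. The function $F$ is positive and decreasing, and
\begin{equation}\label{eq:p}
p_i(t)=w_i\,F(t_i\vee d)\qquad(i\in N).
\end{equation}
For fixed $N$, these probabilities are continuous on $[0,\tau_1]^N$.

\textbf{Choice of the Rate.}
Since $\alpha g(u)$ is the derivative of $\ln(1-\alpha e^{\lambda(\tau_1-u)})$,
\begin{equation}\label{eq:identity}
(1-\alpha)\exp\Bigl(-\alpha\int_u^{\tau_1}g(z)\,dz\Bigr)=1-\alpha e^{\lambda(\tau_1-u)}.
\end{equation}
Suppose $w(\PP)=1$, a coalition of weight $\alpha$ is certified at time $u$, and everyone else is certified at $\tau_1$. By waiting until the deadline, the coalition would win with probability $\alpha$ a block worth up to $e^{\lambda(\tau_1-u)}$ times as much. By~\eqref{eq:identity}, it wins with probability exactly $\alpha e^{\lambda(\tau_1-u)}$ if it does not wait. So $g$ just deters this one deviation. We show next that it deters all the others too.

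\section{Analysis of the Latency Game}
\label{sec:analysis}

\subsection{Basic Results}

In Lemmas~\ref{lem:limit}--\ref{lem:shift}, $C$ is any set of proposers with $w(C)\le\alpha$.

\begin{lemma}\label{lem:limit}
Let $(d,w,\alpha)$ be critical. As $r\uparrow1$, the confirmation probabilities for the regular parameters $(d,rw,r\alpha)$ converge, at every $t$, to those for $(d,w,\alpha)$.
\end{lemma}
\begin{proof}
Ignore blocks of weight zero, which never win. If no block has $t_i\le d$, all clocks run inside a compact subinterval of $(d,\tau_1]$. The rates converge uniformly there, and the fallback lottery also converges.

Otherwise, choose $u\in(d,\tau_1]$ such that no $t_i$ lies in $(d,u)$. The rates increase to a limit that is not integrable at $d$. So the probability that some clock rings before $u$ tends to $1$. Conditional on this event, the winner is drawn in proportion to weight from the blocks with $t_i\le d$.
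\end{proof}

This scaling preserves the condition $w(C)\le\alpha$. Non-strict inequalities between confirmation probabilities therefore pass from the regular case to the critical case.

\begin{lemma}\label{lem:basic}
Let the parameters be regular.
\begin{enumerate}
\item[(a)] If $d<t_i<\tau_1$ and $j\in N$, then
\begin{equation}\label{eq:partial}
\frac{\partial p_j}{\partial t_i}=w_i\,g(t_i)\bigl[w_jF(t_i\vee t_j)-\one\{j=i\}\,S(t_i)\bigr].
\end{equation}
\item[(b)] Suppose some blocks certified exactly at $\tau_1$ become uncertified. Then no other block loses probability. If all the removed blocks belong to $C$, then $p_C$ does not increase.
\item[(c)] For $j\ne i$, the probability $p_j$ is non-decreasing in $t_i\in[0,\infty]$.
\end{enumerate}
Part (c) also holds for critical parameters.
\end{lemma}
\begin{proof}
(a) We have $\partial S(u)/\partial t_i=w_ig(t_i)S(u)$ for $u>t_i$, and $\partial S(u)/\partial t_i=0$ for $u<t_i$. As $g$ is bounded, we may differentiate under the integral. At fixed $u$ this gives $\partial F(u)/\partial t_i=w_ig(t_i)F(u\vee t_i)$. Now use~\eqref{eq:p}. When $j=i$, the argument of $F$ moves as well, which adds $w_iF'(t_i)=-w_ig(t_i)S(t_i)$.

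(b) The removed blocks take no part in step i, so only the fallback lottery changes. The normalizer $Z$ does not increase, which proves the first claim. The coalition's share of the fallback is $y/(1\vee(y+y'))$, where $y=w(C\cap N)$ and $y'=w(N\setminus C)$. This is non-decreasing in $y$, which proves the second.

(c) The probability $p_j$ is constant for $t_i\le d$ and for $t_i>\tau_1$. In between, apply (a), continuity and (b). The critical case follows from Lemma~\ref{lem:limit}.
\end{proof}

The next lemma is the key step. It bounds the coalition's loss after counting everything that its other members recover.

\begin{lemma}\label{lem:key}
Let the parameters be regular. If $i\in C$ and $d<t_i<\tau_1$, then
\[ \frac{\partial p_C}{\partial t_i}\le-\lambda\,p_i . \]
\end{lemma}
\begin{proof}
Hold $t$ fixed, and for $u\in[d,\tau_1]$ define
\[ H(u)=S(u)-\sum_{j\in C\cap N}w_jF(u\vee t_j)-\varphi(u)F(u). \]
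Summing~\eqref{eq:partial} over $j\in C\cap N$ and using $g\varphi=\lambda$ gives
\[ \frac{\partial p_C}{\partial t_i}=-w_ig(t_i)\bigl[H(t_i)+\varphi(t_i)F(t_i)\bigr]=-w_ig(t_i)H(t_i)-\lambda p_i . \]
It remains to show that $H\ge0$. Since $w(C\cap N)\le\alpha$ and $Z\ge1$,
\[ H(\tau_1)=S(\tau_1)\Bigl(1-\frac{w(C\cap N)+1-\alpha}{Z}\Bigr)\ge0 . \]
The function $H$ is continuous and piecewise continuously differentiable. Let $W_C(u)\le W(u)$ be the weight of the members of $C$ certified by time $u$. Away from the points $t_j$, we have $S'=-gWS$, $F'=-gS$ and $\varphi'=\lambda(\varphi+\alpha)$. Hence
\[ H'=-g\,(W-W_C)\,S+\lambda\,(S-\alpha F-\varphi F)\le\lambda\,(S-\alpha F-\varphi F). \]
Because $F$ is positive and decreasing, $\sum_{j\in C\cap N}w_jF(u\vee t_j)\le\alpha F(u)$. Therefore $H'\le\lambda H$. So $e^{-\lambda u}H(u)$ is non-increasing. It is non-negative at $\tau_1$, and thus on all of $[d,\tau_1]$.
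\end{proof}

\begin{lemma}\label{lem:bounds}
For all parameters and all $t$, we have $p_\PP\ge1\wedge w(N)$ and $p_C\le\alpha e^{\lambda(\tau_1-d)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}, we may assume regular parameters. Draw the fallback lottery in advance, independently of the clocks. It selects a block with probability $w(N)/Z=1\wedge w(N)$, and then the slot is not missed.

The coalition cannot win if none of its clocks rings and the fallback does not select a member. This event has probability at least $(1-\alpha)\exp(-\alpha\int_d^{\tau_1}g)$. Apply~\eqref{eq:identity}.
\end{proof}

\subsection{Utility Computation}

We now let a part $J$ of the coalition wait while the other members stay in place.

\begin{lemma}\label{lem:shift}
Let $J\subseteq C$, and suppose $t_i\ge d$ for all $i\in J$. Let $t'=t+\varepsilon\one_J$ with $\varepsilon\ge0$. Then, for all parameters,
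\[ p_{C\setminus J}(t')+e^{\lambda\varepsilon}p_J(t')\le p_C(t). \]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}, we may assume regular parameters. Evaluate all probabilities at $t+z\one_J$ for $z\in[0,\varepsilon]$, and let $\Phi(z)=p_{C\setminus J}+e^{\lambda z}p_J$. The derivatives in~\eqref{eq:partial} are continuous, so the chain rule applies at every $z>0$ other than the points $\tau_1-t_i$, $i\in J$. There, $p_{C\setminus J}'\ge0$ by Lemma~\ref{lem:basic}(c), and $p_C'\le-\lambda p_J$ by Lemma~\ref{lem:key}. Thus
\[ \Phi'=p_{C\setminus J}'+e^{\lambda z}(p_J'+\lambda p_J)\le e^{\lambda z}(p_C'+\lambda p_J)\le0 . \]
The only discontinuities are jumps immediately to the right of the points $\tau_1-t_i$. By Lemma~\ref{lem:basic}(b), each jump satisfies
\[ \Delta\Phi=\Delta p_{C\setminus J}+e^{\lambda z}\Delta p_J\le e^{\lambda z}\Delta p_C\le0 . \]
Hence $\Phi(\varepsilon)\le\Phi(0)$.
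\end{proof}

\subsection{Equilibrium Analysis}

\subsubsection{Arbitrary Networks}

\begin{theorem}\label{thm:race}
Consider \race\ with parameters $(d,w,\alpha)$, and let $w(C)\le\alpha$. For all latencies, every $\lambda$-bounded valuation and every strategy $\delta$ of $C$,
\[ U_C(\delta)\le U_C(\delta\wedge d), \]
where the minimum is taken in each coordinate. In particular, if $d=0$, it is optimal for all members of $C$ to propose at once.
\end{theorem}
\begin{proof}[Proof Intuition]
At each time after $d$, consider the payoff from releasing all remaining blocks now. Further waiting moves some probability to members that have already released. Their blocks are worth at most the current value of $V$. By Lemma~\ref{lem:shift} and~\eqref{eq:growth}, this payoff is therefore a supermartingale. The full proof is in Appendix~\ref{app:race}.
\end{proof}

The inequality holds for each latency matrix. It therefore also holds for random latencies with any joint law, provided they are independent of the valuation and its filtration. In the simultaneous-move game studied in~\cite{twoprop}, we also obtain uniqueness.

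\begin{corollary}\label{cor:dominant}
Let $d=0$ and $0<w_i\le\alpha$ for all $i$. Suppose the proposers choose delays simultaneously and have valuations $V_i(u)=V_i(0)(1+\lambda_iu)$ with constants $V_i(0)>0$ and $0\le\lambda_i\le\lambda$. Suppose the latencies are almost surely positive and $\Pr[\ell_i\le\tau_1]>0$ for all $i$. Then $\delta_i=0$ is strictly dominant. Hence immediate proposal is the unique Nash equilibrium.
\end{corollary}
\begin{proof}
Fix the other delays. By Lemma~\ref{lem:shift} with $J=C=\{i\}$, we have $U_i(\delta_i)\le(1+\lambda\delta_i)e^{-\lambda\delta_i}U_i(0)$. The factor is below $1$ for $\delta_i>0$. When all $t_j$ are positive, the fallback is reached with positive probability, so $U_i(0)>0$.
\end{proof}

\subsubsection{Arbitrary Mechanisms}

\begin{theorem}[Exact characterization]\label{thm:main}
Let $\CC$ be a collusion structure, $M\subseteq\PP$ nonempty, $d\in[0,\tau_1)$ and $L,\theta\in(0,1]$. There is a mechanism that is $(\CC,d)$-timing-proof, $L$-live on $M$ and $\theta$-capped if and only if
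\begin{equation}\label{eq:main}
L\,e^{\lambda(\tau_1-d)}\le\theta\,\rho(M).
\end{equation}
When~\eqref{eq:main} holds, \race\ with suitable parameters is such a mechanism.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $w^*$ attain~\eqref{eq:rho}, extended by zero outside $M$. Take $\alpha=L/\rho(M)$ and $w=\alpha w^*$. By~\eqref{eq:main}, $\alpha e^{\lambda(\tau_1-d)}\le\theta\le1$, so these parameters are allowed. We have $w(M)=L$, and $w(C)\le\alpha$ for all $C\in\CC$. Theorem~\ref{thm:race} and Lemma~\ref{lem:bounds} give the three properties.

\emph{Necessity.} Take a mechanism with the three properties. Consider the reports in which every attestor receives every block of $M$ at exactly $\tau_1$, and receives no other block. Let $\pi_i$ be the probability that $B_i$ is confirmed on these reports. By liveness, $\pi(M)\ge L$.

Fix $C\in\CC$ with $C\subseteq M$. Give the proposers in $C$ latency $0$, those in $M\setminus C$ latency $\tau_1$, and the rest latency $\infty$. Let $V(u)=V_0e^{\lambda u}$. If all members of $C$ wait until $\tau_1$, they produce the reports above and earn at least $V_0e^{\lambda\tau_1}\pi(C)-kb$. With delays at most $d$, they earn at most $V_0e^{\lambda d}\theta+kb$. Letting $V_0\to\infty$ gives
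\[ \pi(C)\,e^{\lambda(\tau_1-d)}\le\theta . \]
So $\pi e^{\lambda(\tau_1-d)}/\theta$ is feasible in~\eqref{eq:rho}, and~\eqref{eq:main} follows.
\end{proof}

For coalitions of bounded size, a single mechanism is optimal at every level of participation from $s$ upward. Recall that $R=e^{\lambda\tau_1}$.

\begin{corollary}\label{cor:threshold}
Let $\CC$ consist of all sets of size at most $s$, and let $1\le m\le k$.
\begin{enumerate}
\item[(a)] There is a $(\CC,0)$-timing-proof mechanism that confirms a block whenever at least $m$ blocks are certified if and only if $m\ge sR$.
\item[(b)] \race\ with $d=0$, $\alpha=1/R$ and $w_i=1/(sR)$ is $(\CC,0)$-timing-proof. When $m$ blocks are certified, it confirms one with probability at least $1\wedge\frac{m}{sR}$. For no $m\ge s$ does any $(\CC,0)$-timing-proof mechanism guarantee more.
\end{enumerate}
\end{corollary}
\begin{proof}
The positive claims follow from Theorem~\ref{thm:race} and Lemma~\ref{lem:bounds}. For the negative claims, apply the necessity argument of Theorem~\ref{thm:main} with $|M|=m$, $d=0$ and $\theta=1$. It exhibits reports with exactly $m$ certified blocks on which $p_\PP\le(1\vee(m/s))/R$.
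\end{proof}

Tolerating $f$ crashed proposers thus takes exactly $\lceil sR\rceil+f$ seats. Table~\ref{tab:numbers} evaluates the threshold for three linear valuations from the literature. The figures are illustrative, since an average growth rate need not satisfy the conditional bound~\eqref{eq:growth} in every slot.

\begin{table}[ht]
\centering
\caption{Timely proposers needed for $\tau_1=4$ seconds, and the critical stake $1/R$.}
\label{tab:numbers}
\smallskip
\begin{tabular}{lccccc}
\hline
Valuation, up to scale & $R$ & $s=1$ & $s=2$ & $s=3$ & $1/R$\\
\hline
$1+0.03u$ (fit in~\cite{twoprop}) & 1.13 & 2 & 3 & 4 & 0.89\\
$0.041+0.0065u$ (used in~\cite{leaderless}) & 1.89 & 2 & 4 & 6 & 0.53\\
$1+u/4$ (upper bound in~\cite{twoprop}) & 2.72 & 3 & 6 & 9 & 0.37\\
\hline
\end{tabular}
\end{table}

Our necessity proof used exponential growth and deterministic latencies. One might hope that for linear valuations the factor $e^{\lambda\tau_1}$ improves to $1+\lambda\tau_1$. It does not.

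\begin{theorem}\label{thm:linear}
Fix $\eta\in(0,\tau_1)$ and any density on $[0,\eta]$. Consider only the valuations $V_0(1+\lambda u)$ with $V_0>0$, and only the networks $x_{ia}=z_i+\xi_{ia}$. Here the offsets $z_i\in[0,\tau]$ are known to the proposers, and the $\xi_{ia}$ are unobserved independent draws from the density. Let a mechanism be $L$-live on $M$ and $\theta$-capped. Suppose that in each of these games no $C\in\CC$ gains from a common fixed delay while the others propose at once. Then
\[ L\,e^{\lambda(\tau_1-\eta)}\le\theta\,\rho(M). \]
\end{theorem}

The proof, in Appendix~\ref{app:linear}, chains many small deviations. Take $k=2$, the valuation $V_0(1+cu/\tau_1)$ and small $\eta$. With hidden values, a mechanism can then make immediate proposal a Nash equilibrium in all networks, and always confirm one of two timely blocks, if and only if $c\le\ln2$.

\section{Further Discussion}
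\label{sec:discussion}

In a permissionless system, one operator may be drawn for several seats. Call a slot \emph{exposed} if, for some latencies and some $\lambda$-bounded valuation, the operator's seats have a strategy strictly better than proposing at once.

\begin{proposition}[Critical Stake]\label{prop:stake}
Suppose an operator receives each seat independently with probability $\beta$, and the mechanism does not see who owns the seats.
\begin{enumerate}
\item[(a)] If $\beta<1/R$, then \race\ with $d=0$, $\alpha=1/R$ and $w_i=1/k$ is $1$-live on $\PP$, and the slot is exposed with probability at most $\exp(-2k(1/R-\beta)^2)$.
\item[(b)] If $\beta>1/R$, then for every $k$ and every mechanism that is $1$-live on $\PP$, the slot is exposed with probability at least $(\beta R-1)/(R-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $C$ be the operator's set of seats. (a) Liveness follows from Lemma~\ref{lem:bounds}. By Theorem~\ref{thm:race}, exposure requires $|C|>k/R$. Hoeffding's inequality bounds the probability of this event.

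(b) Define $\pi$ as in the proof of Theorem~\ref{thm:main}, with $M=\PP$. That proof, with $d=0$ and $\theta=1$, shows that the slot is exposed whenever $\pi(C)>1/R$. Let $q$ be the probability of this event. Since $\pi(\PP)=1$, we have $\beta=\E[\pi(C)]\le q+(1-q)/R$. Solve for $q$.
\end{proof}

A coalition that owns attestors may gain by misreporting. If values obey the growth bound on every path, it still gains nothing by delaying.

\begin{proposition}[Attestor Collusion]\label{prop:attestors}
Consider \race\ with $d=0$, and let $w(C)\le\alpha$. Suppose $C$ also controls $f<\thd$ attestors, who may file arbitrary reports before the randomness is drawn. Suppose $V(u)\le e^{\lambda u}V(0)$ on every path. Then $C$ has an optimal strategy in which all its members propose at once.
\end{proposition}

\twoprop\ uses only the order in which timely blocks arrive. That information is not enough, however many proposers there are.

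\begin{proposition}[Order Votes]\label{prop:order}
Suppose a mechanism depends only on which blocks each attestor received by $\tau_1$ and in what order. If it is $(\CC,d)$-timing-proof for some $d<\tau_1$, then it confirms no block when all attestors receive all $k$ blocks by $\tau_1$ in the same strict order.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:additional}.

\textbf{Scope.}
We treat the surrounding consensus protocol as given. It must agree on the reports, supply randomness that is unpredictable until they are fixed, and prevent a proposer from issuing two blocks. Timestamps are exact in our model. Any value learned from a rival's block must be included in~\eqref{eq:growth}. If proposers can react to each other's releases, immediate proposal remains an equilibrium, but we do not claim that it is unique. The impossibility results do not cover protocols that inspect block contents or use unbounded payments.

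\section{Related Work}
\label{sec:related}

\textbf{Timing Games and Their Impact.}
Schwarz-Schilling et al.~\cite{timeismoney} and \"Oz et al.~\cite{oz} model timing games and measure the value of waiting. The former observe that the mining race of Proof-of-Work~\cite{nakamoto} discourages delay, and that \mev\ may outweigh in-protocol rewards for timeliness. The race in our mechanism is borrowed from mining. Our contribution is the rate~\eqref{eq:rate}, its combination with a fallback at the deadline, and the proof that this is optimal. Random closing times are also familiar from candle auctions~\cite{candle}.

\textbf{Timeliness Rewards.}
Alpturer, Babel and Saraf~\cite{responsive} study responsive protocols. They measure a leader's delay by an order statistic of validators' reports, as we do. They obtain an early-proposal equilibrium when the sum of \mev\ and the block reward decreases with time, and they also analyze strategic voters and coalitions. Their condition bounds the absolute growth of \mev. Ours bounds its relative growth and needs no reward budget.

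\textbf{Competing Proposers.}
The closest work is \twoprop~\cite{twoprop}, from which we take the slot model and the idea of deterring delay through competition. Abraham et al.~\cite{leaderless} use several leaders, ranked uniformly at random after voting, to tolerate mobile crashes. They show that with equal link delays every leader still proposes late in equilibrium. Babel, Milionis and Xue~\cite{geographic} study where concurrent proposers choose to locate. We know of no earlier characterization of how many proposers are needed to remove the incentive to delay.

\textbf{Mechanism Design and Adversary Structures.}
A fast proposer can imitate a slow one but not conversely, which is a case of partial verification~\cite{greenlaffont}. Our necessity proofs use the standard imitation argument for such settings. Koutsoupias~\cite{koutsoupias} designs lotteries without payments for scheduling, where incentives likewise reduce to the monotonicity of a rescaled allocation probability. General families of colluding sets, and covering conditions on them, go back to Hirt and Maurer~\cite{hirtmaurer} in secure computation.

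\section{Conclusion}
\label{sec:conclusion}

In our single-slot model with hidden block values, competition can remove timing games in all networks, without missing slots in which every block is timely, exactly when the fractional covering number of the proposers is at least $e^{\lambda\tau_1}$. A Poisson race without payments attains this threshold and the whole worst-case trade-off around it. Two questions remain. One is whether attestors can be given a strict incentive to report true arrival times. The other is how the threshold changes when a coalition plans over several consecutive slots.

\begin{thebibliography}{99}

\bibitem{daian}
P.~Daian, S.~Goldfeder, T.~Kell, Y.~Li, X.~Zhao, I.~Bentov, L.~Breidenbach, and A.~Juels.
Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability.
In \emph{IEEE Symposium on Security and Privacy}, 2020.

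\bibitem{timeismoney}
C.~Schwarz-Schilling, F.~Saleh, T.~Thiery, J.~Pan, N.~Shah, and B.~Monnot.
Time is money: Strategic timing games in proof-of-stake protocols.
In \emph{Advances in Financial Technologies}, 2023. arXiv:2305.09032.

\bibitem{oz}
B.~\"Oz, B.~Kraner, N.~Vallarano, B.~S.~Kruger, F.~Matthes, and C.~J.~Tessone.
Time moves faster when there is nothing you anticipate: The role of time in MEV rewards.
In \emph{Workshop on Decentralized Finance and Security}, 2023.

\bibitem{mitigations}
C.~Schwarz-Schilling and M.~Neuder.
Timing games: Implications and possible mitigations.
Ethereum Research forum, post 17612, 2023.

\bibitem{responsive}
K.~Alpturer, K.~Babel, and A.~Saraf.
Timing games in responsive consensus protocols.
arXiv:2510.25144, 2025.

\bibitem{twoprop}
Rasheed M, P.~Desai, and S.~Gujar.
Let leaders play games: Improving timing in leader-based consensus.
arXiv:2602.11147, 2026.

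\bibitem{leaderless}
I.~Abraham, K.~Alpturer, P.~Garimidi, J.~Neu, T.~Roughgarden, and E.~N.~Tas.
Beyond leaderless: Randomized consensus against mobile crashes.
arXiv:2611.01323, 2026.

\bibitem{geographic}
K.~Babel, J.~Milionis, and E.~Xue.
On the geographic incentives of multiple concurrent proposers.
arXiv:2609.33958, 2026.

\bibitem{nakamoto}
S.~Nakamoto.
Bitcoin: A peer-to-peer electronic cash system. 2008.

\bibitem{candle}
S.~F\"ullbrunn and A.~Sadrieh.
Sudden termination auctions: An experimental study.
\emph{Journal of Economics \& Management Strategy}, 21(2), 2012.

\bibitem{greenlaffont}
J.~R.~Green and J.-J.~Laffont.
Partially verifiable information and mechanism design.
\emph{Review of Economic Studies}, 53(3), 1986.

\bibitem{koutsoupias}
E.~Koutsoupias.
Scheduling without payments.
\emph{Theory of Computing Systems}, 54(3), 2014.

\bibitem{hirtmaurer}
M.~Hirt and U.~Maurer.
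Player simulation and general adversary structures in perfect multiparty computation.
\emph{Journal of Cryptology}, 13(1), 2000.

\end{thebibliography}

\appendix

\section{Main Proofs}

\subsection{Proof of Theorem~\ref{thm:race}}
\label{app:race}

All payoffs are bounded by the integrable variable $V(\tau)$. By Lemma~\ref{lem:limit} and dominated convergence, we may assume regular parameters.

Take a grid $d=u_0<u_1<\dots<u_h=\tau$ that contains each of the numbers $\tau_1-\ell_i$ lying in $[d,\tau]$. For $i\in C$, let $\delta_i^+=\delta_i$ if $\delta_i\le d$. Otherwise let $\delta_i^+$ be the least grid point that is at least $\delta_i$. By the choice of grid, this rounding does not change which blocks are certified.

For $0\le r\le h$, put $t^r_i=\ell_i+(\delta_i^+\wedge u_r)$ for $i\in C$, and $t^r_j=\ell_j$ for $j\notin C$. Define
\[ X_r=\sum_{i\in C}V(\delta_i^+\wedge u_r)\,p_i(t^r). \]
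Then $\E[X_0]=U_C(\delta\wedge d)$.

Fix $r<h$. Let $\varepsilon=u_{r+1}-u_r$ and $J=\{i\in C:\delta_i>u_r\}$. Members of $J$ have $\delta_i^+\ge u_{r+1}$, and the other members have $\delta_j^+\le u_r$. So $t^{r+1}=t^r+\varepsilon\one_J$, and $t_i^r\ge d$ for $i\in J$. Since the $\delta_i$ are stopping times, $J$, $t^r$, $t^{r+1}$ and the values $V(\delta_i^+\wedge u_r)$ are $\FF_{u_r}$-measurable. By~\eqref{eq:growth},
\[
\E[X_{r+1}\mid\FF_{u_r}]-X_r
\le\sum_{j\in C\setminus J}V(\delta_j^+)\bigl(p_j(t^{r+1})-p_j(t^r)\bigr)
+V(u_r)\bigl(e^{\lambda\varepsilon}p_J(t^{r+1})-p_J(t^r)\bigr).
\]
Each difference in the sum is non-negative by Lemma~\ref{lem:basic}(c). Also $V(\delta_j^+)\le V(u_r)$ for $j\in C\setminus J$. The right-hand side is therefore at most
\[ V(u_r)\bigl(p_{C\setminus J}(t^{r+1})+e^{\lambda\varepsilon}p_J(t^{r+1})-p_C(t^r)\bigr), \]
which is at most $0$ by Lemma~\ref{lem:shift}. Hence $\E[X_h]\le\E[X_0]$. As $V$ is non-decreasing,
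\[ \E\Bigl[\sum_{i\in C}V(\delta_i)\,p_i(t^h)\Bigr]\le\E[X_h]\le U_C(\delta\wedge d). \]
Let the mesh of the grid tend to $0$. Then $\delta^+\to\delta$, the certified set is unchanged, and $p$ is continuous for a fixed certified set. By dominated convergence, the left-hand side tends to $U_C(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

Let $T=\tau_1-\eta$. Give the proposers in $M$ offset $T$ and the others offset $\tau$. Under immediate proposal, exactly the blocks of $M$ are certified. Let $\pi_i$ be the expected confirmation probability of $B_i$. Then $\pi(M)\ge L$.

Fix $C\in\CC$ with $C\subseteq M$. Let $Q(z)$ be the expectation of $p_C$ under immediate proposal when the offsets of all members of $C$ are changed to $z\in[0,T]$. Then $Q(T)=\pi(C)$ and $Q(0)\le\theta$.

For $z+\varepsilon\le T$, a common delay $\varepsilon$ at offset $z$ produces the same distribution of reports as no delay at offset $z+\varepsilon$. This delay is unprofitable, so
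\[ V_0Q(z)+kb\ge V_0(1+\lambda\varepsilon)Q(z+\varepsilon)-kb\qquad\text{for all }V_0>0 . \]
Thus $Q(z)\ge(1+\lambda\varepsilon)Q(z+\varepsilon)$. Taking $h$ steps of size $T/h$ gives $\theta\ge(1+\lambda T/h)^h\pi(C)$. Letting $h\to\infty$ gives $\theta\ge e^{\lambda T}\pi(C)$. So $\pi e^{\lambda T}/\theta$ is feasible in~\eqref{eq:rho}, and $Le^{\lambda T}\le\theta\rho(M)$. \qed

\section{Additional Proofs}
\label{app:additional}

\subsection{Proof of Proposition~\ref{prop:attestors}}

Consider the strategy in which all members propose at once, and the coalition's attestors report time $0$ for its blocks and nothing for other blocks. Let $t^*$ be the resulting certification times. For $i\in C$, the time $t_i^*$ is the $(\thd-f)$-th smallest latency from $i$ to the honest attestors. The payoff is $V(0)p_C(t^*)$.

Now fix any realization of any other strategy, with delays $\delta$ and certification times $t$. A quorum contains at least $\thd-f\ge1$ honest attestors. So $t_i\ge t_i^*+\delta_i$ for each certified $i\in C$. For $j\notin C$ we have $t_j\le t_j^*$, since additional reports can only make certification earlier.

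For $i\in C$, let $\varepsilon_i=t_i-t_i^*$ if $B_i$ is certified, and $\varepsilon_i=\tau$ otherwise. Let $t'_i=t_i^*+\varepsilon_i$ on $C$ and $t'_j=t_j^*$ off $C$. By Lemma~\ref{lem:basic}(c), $p_i(t)\le p_i(t')$ for all $i\in C$. Hence
\[ \sum_{i\in C}V(\delta_i)\,p_i(t)\le V(0)\sum_{i\in C}e^{\lambda\varepsilon_i}p_i(t')\le V(0)\,p_C(t^*). \]
The last step is Theorem~\ref{thm:race}, applied with quorum radii $t^*$, valuation $e^{\lambda u}$ and fixed delays $\varepsilon_i$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

Suppose $B_i$ is confirmed with positive probability under some unanimous strict order. Choose $0<\eta<(\tau_1-d)/3$. Give each proposer the same latency to all attestors, consistently with this order. Use distinct values in $[0,\eta]$ for $i$ and its predecessors, and distinct values in $[\tau_1-\eta,\tau_1]$ for its successors.

Every delay $\delta_i\le d+\eta$ preserves the order and meets the deadline. It therefore leaves the lottery and the payments unchanged. With $V(u)=1+\lambda u$, the delay $d+\eta$ is strictly better than every strategy with delay at most $d$. Since $\{i\}\in\CC$, the mechanism is not $(\CC,d)$-timing-proof. \qed

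\end{document}
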